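\documentclass[12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cI}{\mathcal I}
\newcommand{\Pj}{\mathcal P}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\RR}{\mathrm R}
\newcommand{\Trn}{\mathrm{Trn}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\Gap}{\mathrm{Gap}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{On the Minimal Calibration of Structural Cross-validation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Structural cross-validation compares sparse low-rank models by cross-validating their selection-projection patterns and adding a correction. The correction has two constants, which have so far been set by simulation. We determine which constants work. For Gaussian designs with arbitrary covariance, an explicit curve separates the constants that guarantee the optimal prediction rate from those that can overfit pure noise. The number of folds moves this curve in opposite directions for two kinds of search: two folds need the least correction along a solution path, and the most when all patterns are searched. For the predictive information criterion, the curve is $A_2\tanh(A_1/A_2)=2$. The main tool is a non-asymptotic bound on the Laplace transform of the sum of the leading eigenvalues of an indefinite Wishart matrix.
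\end{abstract}

\section{Background}
A model comparison criterion cannot be used until its numerical constants are fixed. We study these constants in the multivariate regression $Y=XB^*+E$, where $Y\in\mathbb R^{n\times m}$, $X\in\mathbb R^{n\times p}$, and $B^*$ has few nonzero rows and low rank. With $J$ nonzero rows, rank $r$ and noise variance $\sigma^2$, the optimal prediction error has order $\sigma^2P_o(J,r)$, where
\[
P_o(J,r)=mr+\RR+\IF,\qquad \RR=r(J-r),\qquad \IF=J\log(ep/J).
\]
Here $\mathrm{DF}=mr+\RR$ counts the free parameters, and the inflation $\IF$ pays for finding the rows; see \cite{BSW12}, \cite{She17} and \cite{ST19}.

\cite{ST19} proposed two ways of comparing such models. Their predictive information criterion (PIC) uses the penalty $A_1\mathrm{DF}+A_2\IF$. Their structural cross-validation (SCV) holds the factor loadings of a candidate fixed across $K$ folds. They showed that, for fixed loadings that cover the truth and large $n$, cross-validation charges about $\sigma^2mr(2K-1)/(K-1)$ on average. They supplied the missing part of $P_o$ through a correction $\alpha_1\RR+\alpha_2\IF$, and chose the constants by Monte Carlo experiments with $K=5$. We ask: \emph{exactly which pairs $(\alpha_1,\alpha_2)$ are large enough, and how does the answer depend on $K$?}

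Critical constants are known for information criteria with one kind of structure. For variable selection with a single response, the critical multiple of $J\log p$ is $2$ \citep{BM07}. For rank selection with a design of rank $q$, the critical price of a factor is about $(\sqrt m+\sqrt q)^2$ \citep{BSW11,Gir11}. For the joint problem, the results cited above require sufficiently large constants. On the cross-validation side, \cite{Bur89} computed the bias of the $K$-fold estimate, and \cite{Zha93} found its chi-squared limit over a fixed family of nested regressions. \cite{AL16} studied how $K$ affects the variance in density estimation. \cite{FY19} obtained selection consistency by cross-validating fixed supports with a vanishing training fraction. None of these works locates a minimal correction for cross-validation.

We make three contributions. First, we bound the Laplace transform of the largest gain available to a rank-$r$ pattern. The term $\RR$ appears in this bound exactly, as the dimension of a Grassmannian. Second, we find the boundary of the admissible constants for PIC. Third, we find the boundary for SCV, for every fixed number of folds and of repetitions. The average charge suggests that fewer folds need less correction. This is true along a solution path, but the order is reversed when all patterns are searched.

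We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, and $\mathbb O^{p\times r}$ for the matrices with orthonormal columns. For a symmetric $M$, $F_r(M)$ is the sum of its $r$ largest eigenvalues, which equals $\max_U\tr(U^TMU)$ over $U$ with $r$ orthonormal columns. The projection onto the span of the columns of $X$ indexed by $\cJ$ is $\Pj_\cJ$. A standard Gaussian matrix has i.i.d.\ $\mathcal N(0,1)$ entries. Constants $C$ may change from line to line, and ``w.h.p.'' means with probability tending to one.

\section{Structural Cross-Validation over a List}
Let the rows of $X$ be i.i.d.\ $\mathcal N(0,\Sigma)$, where $\Sigma$ is any positive definite matrix. Let $E/\sigma$ be standard Gaussian and independent of $X$. This is the Gaussian design of Corollary 1 in \cite{ST19}, and it involves no incoherence condition.

A \emph{pattern} is a matrix $O\in\mathbb O^{p\times r}$ with $J\le\bar J$ nonzero rows, where $r\le J\wedge m$. We write $P_o(O)=P_o(J,r)$. The empty pattern, with $J=r=0$ and $P_o=0$, is allowed. Regressing $Y$ on $XO$ gives an estimate $\hat B_O$ and the training error $\Trn(O)=\|Y-X\hat B_O\|_F^2$. We assume that $B^*$ has at most $J^*\le\bar J$ nonzero rows and rank at most $r^*$, where $1\le r^*\le J^*\wedge m$. Limits are taken along sequences of problems with
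\begin{equation}\label{regime}
p/\bar J\to\infty,\qquad \bar J\log(ep/\bar J)=o(n).
\end{equation}
There is no restriction on $m$ or on the signal strength.

Partition the observations into $K\ge2$ folds. For each fold, regress $Y$ on $XO$ outside the fold and compute the squared prediction error inside it, and then add the $K$ errors. Let $\CV(O)$ be the average of this total over $\tau$ partitions, so that $\tau=1$ is ordinary $K$-fold SCV. Both $K$ and $\tau$ are fixed. The partitions are independent of the data, and their $K^\tau$ intersections, called \emph{cells}, have sizes $(1+o(1))n/K^\tau$. Independent random partitions into equal folds satisfy this w.h.p. Put
\[
\kappa=\frac{2K-1}{K-1},\qquad \nu=\tau(K-1).
\]
For positive constants $\alpha_i$, the two criteria are
\begin{align}
\mathrm{IC}(O)&=\Trn(O)+\hat\sigma^2(O)\,(\alpha_0mr+\alpha_1\RR+\alpha_2\IF),\label{ic}\\
\mathrm{SCV}(O)&=\CV(O)+\hat\sigma^2(O)\,(\alpha_1\RR+\alpha_2\IF).\label{scv}
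\end{align}
Writing either one as $\mathrm{Err}+\hat\sigma^2\,\mathrm{pen}$, we allow $\hat\sigma^2$ to be $\sigma^2$, $\Trn/(mn)$ or $\mathrm{Err}/(mn-\mathrm{pen})$. The last two choices give the scale-free plug-in and fractional forms of \cite{ST19}.

The selected pattern $\hat O$ minimizes the criterion over a list $\mathcal L$. We distinguish two kinds of lists.
\begin{enumerate}
\item[a)] A \emph{path} has at most $p^2$ members and depends on the data only through $X^TX$, $X^TY$ and $Y^TY$. Penalized least squares over a grid produces such a list. The \emph{best-subset path} consists of the empty pattern and, for each $(J,r)$, a minimizer of $\Trn$ among patterns with $r$ columns and at most $J$ nonzero rows.
\item[b)] An \emph{arbitrary list} may have any size and may depend on the data in any way. The \emph{full list} consists of all patterns.
\end{enumerate}
A criterion is \textbf{valid} for a kind of list if there is a constant $C$ such that, along every sequence satisfying \eqref{regime} and for all lists of that kind, w.h.p.
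\begin{multline}\label{valid}
\|X\hat B_{\hat O}-XB^*\|_F^2+\sigma^2P_o(\hat O)\\
\le C\inf_{O\in\mathcal L}\{\|X\hat B_O-XB^*\|_F^2+\sigma^2P_o(O)\}+C\sigma^2P_o(J^*,r^*).
\end{multline}
A valid criterion attains the optimal rate whenever some candidate has error and complexity of that order. A criterion \textbf{overfits} on a list if, along some sequence satisfying \eqref{regime} with $\Sigma=I$ and $B^*=0$,
\[
\|X\hat B_{\hat O}\|_F^2/\{\sigma^2P_o(1,1)\}\to\infty\quad\text{in probability}.
\]
When the list contains the empty pattern, overfitting rules out \eqref{valid}.

\section{In-sample Minimal Complexity Penalty}
Suppose that $B^*=0$ and $\sigma=1$, and fix a support of size $J$. Lemma \ref{lem:gap} shows that a pattern on this support, represented by $U\in\mathbb O^{J\times r}$, satisfies
\begin{equation}\label{approx}
\|Y\|_F^2-\Trn\approx\|U^TG_0\|_F^2,\qquad
\CV-\Trn\approx\frac\kappa\nu\sum_{i=1}^\nu\|U^TG_i\|_F^2,
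\end{equation}
where $G_0,\dots,G_\nu$ are independent standard Gaussian $J\times m$ matrices. This is a matrix version of the limit in \cite{Zha93}. The best gain on the support therefore has the form $F_r(GDG^T)$, and for cross-validation $D$ has entries of both signs.

\begin{theorem}\label{th:mgf}
Let $G$ be a standard Gaussian $J\times N$ matrix and $D$ a real diagonal $N\times N$ matrix. If $1\le r\le J$, $0<a<b$, and $I-bD$ is positive definite, then
\[
\EE\exp\Big\{\frac{b-a}2F_r(GDG^T)\Big\}
\le\binom Jr\Big(\frac ba\Big)^{r(J-r)/2}\Big\{\frac{\det(I-aD)}{\det(I-bD)}\Big\}^{r/2}.
\]
\end{theorem}

For complex matrices with $r=1$ and $D=I$, a bound of this shape follows from a last-passage percolation identity \citep{Rai00,EJS20}. Large deviations of the single largest eigenvalue of $GDG^T$ were obtained by \cite{Mai21} and \cite{HM24}. Theorem \ref{th:mgf} holds for all ranks and dimensions, as a union bound over models requires. Its proof compares a spherical integral at two temperatures and uses the positive association of the eigenvalues.

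\begin{theorem}\label{th:pic}
The criterion \eqref{ic} is valid for arbitrary lists if
\begin{equation}\label{coth}
\coth(\alpha_0/\alpha_2)+\coth(\alpha_1/\alpha_2)<\alpha_2 .
\end{equation}
If the reverse strict inequality holds, it overfits on the best-subset path. In particular, PIC with penalty $A_1\mathrm{DF}+A_2\IF$ is valid if $A_2\tanh(A_1/A_2)>2$, and overfits if $A_2\tanh(A_1/A_2)<2$.
\end{theorem}

The known critical constants are the two extremes of \eqref{coth}. Letting $\alpha_0,\alpha_1\to\infty$ gives $\alpha_2>2$. Letting $\alpha_2\to\infty$ gives $1/\alpha_0+1/\alpha_1<1$, which says that $\alpha_0m+\alpha_1q$ exceeds $(\sqrt m+\sqrt q)^2$ for all $m$ and $q$. Meeting both requirements is not enough for the joint problem. For a penalty $AP_o$ they ask only for $A>2$, whereas the threshold is $A=2\coth1\approx2.63$. The usual concentration bound $(\sqrt{mr}+\sqrt{Jr}+\sqrt{2\,\IF})^2$ would ask for at least $A=4$.

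\section{Minimal Calibration of Cross-validation}
Given $(\alpha_1,\alpha_2)$, define
\begin{equation}\label{ab}
a=\frac{\coth(\alpha_1/\alpha_2)-1}{\alpha_2},\qquad b=\frac{\coth(\alpha_1/\alpha_2)+1}{\alpha_2}.
\end{equation}
Equivalently, $\alpha_1=\log(b/a)/(b-a)$ and $\alpha_2=2/(b-a)$. Also let
\[
\phi_{\kappa,\nu}(\theta)=(1-\theta)(1+\kappa\theta/\nu)^\nu,\qquad
\phi_{\kappa,\infty}(\theta)=(1-\theta)e^{\kappa\theta}.
\]

\begin{theorem}\label{th:scv}
Consider the criterion \eqref{scv}.
\begin{enumerate}
\item[(i)] It is valid for paths if $\phi_{\kappa,\infty}(b)>\phi_{\kappa,\infty}(a)$, that is, if
\begin{equation}\label{pathcond}
\coth(\kappa/\alpha_2)+\coth(\alpha_1/\alpha_2)<\alpha_2.
\end{equation}
If the reverse strict inequality holds, it overfits on the best-subset path.
\item[(ii)] It is valid for arbitrary lists if
\begin{equation}\label{fullcond}
\phi_{\kappa,\nu}(b)>\phi_{\kappa,\nu}(a).
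\end{equation}
If the reverse strict inequality holds, it overfits on the full list.
\end{enumerate}
\end{theorem}

For ordinary two-fold SCV, $\phi_{3,1}$ is a parabola with vertex at $1/3$, and \eqref{fullcond} becomes $\alpha_2\tanh(\alpha_1/\alpha_2)>3$.

The difference between the two parts can be read from \eqref{approx}. Cross-validation imposes the random penalty $(\kappa/\nu)\chi^2_{\nu mr}$. A path is short and is built without seeing the folds, so its members pay about the mean $\kappa mr$. A full search also finds patterns whose random penalty happens to be small. With fewer folds the mean is larger, but small values are more likely. The next result shows that the second effect prevails.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(i)] For $\tau=1$, let $\mathcal A_K^{\rm path}$ and $\mathcal A_K$ be the regions \eqref{pathcond} and \eqref{fullcond}. Then
\[
\mathcal A_2\subsetneq\mathcal A_3\subsetneq\mathcal A_4\subsetneq\cdots\subsetneq\mathcal A_4^{\rm path}\subsetneq\mathcal A_3^{\rm path}\subsetneq\mathcal A_2^{\rm path}.
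\]
\item[(ii)] Among schemes with the same even number $\tau K\ge8$ of fits, repeated two-fold SCV has the largest region \eqref{fullcond}.
\item[(iii)] The infima of $\alpha_1$ and $\alpha_2$ over \eqref{fullcond} are $\underline\alpha_1=(2-1/K)(1+1/\nu)$ and $\underline\alpha_2=2/\theta_1$, where $\theta_1\in(0,1)$ solves $\phi_{\kappa,\nu}(\theta_1)=1$. If all candidates have rank $o(\log(p/\bar J))$, then $\alpha_2>\underline\alpha_2$ alone gives \eqref{valid}. The same statements hold for paths with $\nu=\infty$.
\end{enumerate}
\end{corollary}

\section{Numerical Constants}
Table \ref{tab} evaluates the formulas in Corollary \ref{cor}(iii). The entries are the asymptotes of the boundary curve, so the two infima are not attained together.

\begin{table}[h]
\caption{\label{tab}Infima of the calibration constants. The last column is two-fold SCV repeated five times.}
\centering
\begin{tabular}{llccccc}
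\toprule
&&$K=2$&$K=5$&$K=10$&$K\to\infty$&$5\times2$\\
\midrule
Paths&$\underline\alpha_1$&1.50&1.80&1.90&2.00&1.50\\
&$\underline\alpha_2$&2.13&2.34&2.43&2.51&2.13\\
Arbitrary lists&$\underline\alpha_1$&3.00&2.25&2.11&2.00&1.80\\
&$\underline\alpha_2$&3.00&2.64&2.57&2.51&2.27\\
\bottomrule
\end{tabular}
\end{table}

We can now place the three recommendations of \cite{ST19}. Their main choice, $(4.6,3.5)$ for five-fold plug-in SCV, has $\phi_{\kappa,\nu}(a)\approx1.05$ and $\phi_{\kappa,\nu}(b)\approx1.26$. It is valid even for the full list. Their choice $(2,2.4)$ for the fractional form lies just above $\underline\alpha_2=2.34$, so it gives \eqref{valid} on paths of small rank. It is not valid for all paths, because the left side of \eqref{pathcond} is $2.83$. Their PIC constants $(2,1.8)$ are on the overfitting side. These are asymptotic worst-case statements, and they do not contradict good performance at the sizes used in the original experiments.

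\section{Discussion}
The expected cross-validation error determines the minimal correction along a solution path. For an exhaustive search, the whole Laplace transform of the cross-validation penalty matters. A single split into halves then needs the largest correction, while repeated halving needs the smallest for a budget of eight or more fits.

We have not treated constants lying exactly on a boundary, or a number of folds that grows with $n$. Our proofs use $p/\bar J\to\infty$ to discard terms of order $J$. They use the sample size condition to make the folds nearly balanced on every sparse subspace. The thresholds may differ when $p/\bar J$ is bounded, or when some predictors are concentrated on a few observations.

\appendix
\section{Proof of Theorem \ref{th:mgf}}
A random vector is \emph{associated} if any two bounded, coordinatewise nondecreasing functions of it have nonnegative covariance. Association is preserved under weak limits \citep{EPW67}. A density of the form
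\begin{equation}\label{gas}
\prod_{i<j}(x_i-x_j)\prod_iw_i(x_i),\qquad x_1>\dots>x_k,
\end{equation}
is log-supermodular, because $\partial_i\partial_j\log(x_i-x_j)>0$ and the ordered cone is a lattice. By the FKG inequality it defines an associated vector \citep{KR80}.

\begin{lemma}\label{lem:assoc}
The ordered eigenvalues of $GDG^T$ are associated.
\end{lemma}
\begin{proof}
Start from $\epsilon\diag(1,\dots,J)$ and add the nonzero terms $d_lg_lg_l^T$ of $GDG^T$ one at a time. By rotation invariance the spectra form a Markov chain. One step takes $\lambda$ to the spectrum $\mu$ of $\diag(\lambda)+dgg^T$, with $g\sim\mathcal N(0,I)$.

Suppose that $d>0$ and that $\lambda$ has distinct entries. The following computation is classical \citep{FR05}. The map from $v=(dg_j^2)_j$ to $\mu$ is a bijection from the positive orthant onto the box $\mu_1>\lambda_1>\dots>\mu_J>\lambda_J$, and
\[
v_j=\frac{\prod_i|\lambda_j-\mu_i|}{\prod_{i\ne j}|\lambda_j-\lambda_i|},\qquad\sum_jv_j=\sum_i(\mu_i-\lambda_i).
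\]
By Cauchy's determinant, $|\det(\partial v/\partial\mu)|=\prod_{i<j}(\mu_i-\mu_j)/(\lambda_i-\lambda_j)$. The density of $v$ is proportional to $\prod_jv_j^{-1/2}e^{-v_j/(2d)}$. Hence the density of $\mu$ given $\lambda$ has the form \eqref{gas}, and $\mu$ is conditionally associated. The case $d<0$ follows by changing signs.

If $f$ is nondecreasing, so is $\lambda\mapsto\EE[f(\mu)\mid\lambda]$, by Weyl's monotonicity theorem. The law of total covariance now shows that $\mu$ is associated whenever $\lambda$ is. Apply induction and let $\epsilon\to0$.
\end{proof}

For $U$ uniform on $\mathbb O^{J\times r}$, define
\[
Z_\theta(M)=\EE_U\exp\{\theta\tr(U^TMU)/2\}.
\]
We claim that every symmetric $M$ satisfies
\begin{equation}\label{twotemp}
e^{(b-a)F_r(M)/2}Z_a(M)\le\binom Jr(b/a)^{\RR/2}Z_b(M).
\end{equation}
This is an equality if $r=J$. Otherwise put $k=r\wedge(J-r)$, and let $\mathcal T$ be the span of $r$ leading eigenvectors of $M$. Let $x_1>\dots>x_k$ be the squared sines of the nonzero principal angles between $\mathcal T$ and the range of $U$. Let $u_i\in\mathcal T$ and $u_i'\in\mathcal T^\perp$ be unit vectors spanning the corresponding planes. Since $\mathcal T$ is invariant under $M$,
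\[
F_r(M)-\tr(U^TMU)=\langle\xi,x\rangle,\qquad\xi_i=u_i^TMu_i-u_i'^TMu_i'\ge0 .
\]
Invariance under rotations of $\mathcal T$ and $\mathcal T^\perp$ makes $\xi$ independent of $x$. The null law of canonical correlations \citep[Section 11.3]{Mui82} shows that $x$ has density $h(x)\prod_i(1-x_i)^{-1/2}$ on $1>x_1>\dots>x_k>0$, where
\[
h(x)\propto\prod_{i<j}(x_i-x_j)\prod_ix_i^{(J-2k-1)/2}.
\]
The measure $h(x)\,dx$ is homogeneous of degree $k(J-k)/2=\RR/2$. Therefore, for fixed $\xi$,
\begin{align*}
\EE_xe^{-b\langle\xi,x\rangle/2}&\ge\int_{x_1<a/b}e^{-b\langle\xi,x\rangle/2}h(x)\,dx\\
&=(a/b)^{\RR/2}\,\EE_x\Big[e^{-a\langle\xi,x\rangle/2}\prod_i(1-x_i)^{1/2}\Big]\\
&\ge(a/b)^{\RR/2}\,\EE_xe^{-a\langle\xi,x\rangle/2}\;\EE_x\prod_i(1-x_i).
\end{align*}
The last step uses $(1-x_i)^{1/2}\ge1-x_i$ and the association of $x$. In an eigenbasis of $M$, $\prod_i(1-x_i)$ is the square of one $r\times r$ minor of $U$. The squared minors have a common law and sum to one by the Cauchy--Binet formula, so each has mean $1/\binom Jr$. Averaging over $\xi$ proves \eqref{twotemp}.

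Now take $M=GDG^T$. Both factors on the left of \eqref{twotemp} are nonnegative, nondecreasing functions of the eigenvalues. By Lemma \ref{lem:assoc} and truncation, the mean of their product is at least the product of their means. Since $\EE Z_\theta(GDG^T)=\det(I-\theta D)^{-r/2}$, the theorem follows.

\section{Proofs of Theorems \ref{th:pic} and \ref{th:scv}: validity}\label{app:valid}
Take $\sigma=1$ and put $\Theta=XB^*$ and $P^*=P_o(J^*,r^*)$. Let $\cJ^*$ be a set of size $J^*$ containing the row support of $B^*$. For a pattern with support $\cJ$, let $Q$ be an orthonormal basis of the range of $XO$, and put
\[
\Gamma=QQ^T,\qquad e=(I-\Gamma)Y,\qquad\ell=\|\Gamma Y-\Theta\|_F^2,\qquad P=P_o(O).
\]
We shall use $Jr\le P=o(mn)$ and $P^*\ge\log p$. For a fold or cell $k$, let $\Pi_k$ be the coordinate projection onto its observations. Define
\[
W(Z)=K\sum_k\|Q^T(\Pi_k-I/K)Z\|_F^2,
\]
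where the sum runs over all $\tau K$ folds, and let $\Gap=\CV-\Trn$.

For $\gamma\ge0$, put $D_\gamma=\diag(I_m,-\gamma I_{\nu m})$ and $\psi(\theta)=-\log(1-\theta)-\nu\log(1+\gamma\theta)$. For any $0<a<b<1$, put
\begin{equation}\label{beta}
\beta_0=\frac{\psi(b)-\psi(a)}{b-a},\qquad\beta_1=\frac{\log(b/a)}{b-a},\qquad\beta_2=\frac2{b-a}.
\end{equation}
Theorem \ref{th:mgf} then gives
\begin{equation}\label{mgf}
\EE\exp[\{F_r(GD_\gamma G^T)-\beta_0mr-\beta_1\RR\}/\beta_2]\le2^J .
\end{equation}

We use the following union bound, conditionally on $X$. Suppose that $\EE\exp(T_{\cJ,r}/\beta_2)\le2^J$ for all $\cJ$ and $r$ with $1\le r\le J\wedge m$ and $J=|\cJ|\le\bar J$. Then w.h.p.
\begin{equation}\label{union}
T_{\cJ,r}\le(\beta_2+o(1))\,\IF\quad\text{for all such }\cJ,r.
\end{equation}
Indeed, let $L=\log(ep/\bar J)\to\infty$. Since $\binom pJ\le e^{\IF}$ and $\IF\ge JL$, the probability that some $T_{\cJ,r}$ exceeds $\beta_2(1+L^{-1/2})\IF$ is at most $\sum_{J\ge1}J2^Je^{-J\sqrt L}\to0$.

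\begin{lemma}\label{lem:gap}
Given $X$, each support $\cJ$ has a standard Gaussian matrix $G_\cJ=[G_0,\dots,G_\nu]$, with $J\times m$ blocks, such that the following hold w.h.p., uniformly over patterns.
\begin{enumerate}
\item[(i)] For some $U\in\mathbb O^{J\times r}$ depending on the pattern,
\[
\|\Gamma E\|_F^2=\|U^TG_0\|_F^2+o(P),\qquad W(E)=\sum_{i=1}^\nu\|U^TG_i\|_F^2+o(P)\le CP.
\]
Column $j$ of each $G_i$ depends only on $X$ and column $j$ of $E$. The same relations hold for any subset of the responses.
\item[(ii)] $\Gap=(1+o(1))(\kappa/\nu)W(e)=(\kappa/\nu)W(E)+o(P+\ell)$.
\item[(iii)] $1-o(1)\le\hat\sigma^2\le C\{1+\ell/(mn)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The singular values of a standard Gaussian $N\times d$ matrix, $d\le N$, lie within $\sqrt d+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ \citep{DS01}. Apply this to the whitened columns indexed by $\cJ$ in each cell, and take a union bound. By \eqref{regime} there is $\delta\to0$ such that w.h.p.
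\begin{equation}\label{bal}
\|\Pj_\cJ(K^\tau\Pi_\omega-I)\Pj_\cJ\|_2\le\delta\quad\text{for all cells }\omega\text{ and all }|\cJ|\le2\bar J.
\end{equation}
Averaging gives the same bound for $K\Pi_k-I$ when $k$ is a fold.

(i) Let $Q_\cJ$ be an orthonormal basis of the range of $\Pj_\cJ$, and write $Q=Q_\cJ U$. The matrices $N_\omega=(Q_\cJ^T\Pi_\omega Q_\cJ)^{-1/2}Q_\cJ^T\Pi_\omega E$ are independent and standard Gaussian. By \eqref{mgf} with $\gamma=0$ and \eqref{union}, w.h.p.\ $F_r(N_\omega N_\omega^T)\le CP$ for all $\omega,\cJ,r$. By \eqref{bal},
\[
\|K^{\tau/2}Q^T\Pi_\omega E-U^TN_\omega\|_F^2\le\delta^2F_r(N_\omega N_\omega^T)=o(P),
\]
because the matrix multiplying $N_\omega$ in this difference has $r$ rows and norm at most $\delta$. In $\mathbb R^{K^\tau}$, the constant vector and the $\tau$ spaces of fold contrasts, each of dimension $K-1$, are mutually orthogonal. Let $G_0$ be the combination of the $N_\omega$ given by the unit constant vector. Let $G_1,\dots,G_\nu$ be the combinations given by orthonormal bases of the contrast spaces. Substituting in $Q^TE=\sum_\omega Q^T\Pi_\omega E$ and in $W(E)$ gives (i).

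(ii) Put $H_k=Q^T\Pi_kQ$ and $z_k=Q^T\Pi_ke$. Deleting fold $k$ changes the coefficient of $Q$ by $-(I-H_k)^{-1}z_k$. Hence
\[
\Gap=\tau^{-1}\sum_k\tr\{z_k^T(2I-H_k)(I-H_k)^{-2}z_k\}.
\]
Since $\|KH_k-I\|_2\le\delta$ and $Q^Te=0$, this is $(1+O(\delta))(\kappa/\nu)W(e)$. The columns of $e-E=\Theta-\Gamma Y$ lie in the range of $\Pj_{\cJ\cup\cJ^*}$, so \eqref{bal} gives $W(e-E)\le\delta^2\ell$. As $\sqrt W$ is a seminorm, (ii) follows.

(iii) Chi-squared tail bounds give $\|E\|_F^2=(1+o(1))mn$ and $\max_{|\cJ|\le2\bar J}\|\Pj_\cJ E\|_F^2\le C\bar J(m+L)=o(mn)$ w.h.p. Now use (ii) and
\[
\|(I-\Pj_{\cJ\cup\cJ^*})E\|_F^2\le\Trn\le2\|E\|_F^2+2\ell.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:path}
For each $\eta>0$, w.h.p.\ every member of a path satisfies $\Gap\ge(\kappa-\eta)mr-C_\eta\log p$. If $B^*=0$ and $m\to\infty$, the member of the best-subset path with a given index $(J,r)$ satisfies $\Gap\le(\kappa+o_P(1))mr$.
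\end{lemma}
\begin{proof}
It suffices to treat one partition. Multiplying $[X,Y]$ on the left by an independent Haar orthogonal matrix $\Omega$ changes neither its law nor the path. We may therefore replace $\Pi_k$ by $\Omega^T\Pi_k\Omega$ and condition on the data. This fixes $Q$ and $e$.

We have $W(e)=\|T^Te\|_F^2$, where $T=\sqrt K[(I-\Gamma)\Pi_kQ]_{k\le K}$. The blocks of $T$ sum to zero, so its rank is at most $d=(K-1)r$. On \eqref{bal},
\[
T^TT=(I_K-\mathbf 1\mathbf 1^T/K)\otimes I_r+O(\delta)
\]
in spectral norm. Thus $T$ has rank $d$, and its nonzero singular values are $1+o(1)$. The law of its range is invariant under rotations fixing $Q$. Given that it has dimension $d$, this range can therefore be represented as the range of a standard Gaussian $(n-r)\times d$ matrix $S$, in coordinates orthogonal to $Q$. Outside an event of probability $2p^{-3}$, all singular values of $S$ are $(1+o(1))\sqrt n$. Then
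\[
W(e)=(1+o(1))\,n^{-1}\sum_j\lambda_j(e^Te)\,\chi^2_{d,j},
\]
where the chi-squared variables are independent.

Next, $e^Te\succeq E^T(I-\Pj_{\cJ\cup\cJ^*})E$. W.h.p.\ the latter matrix has trace $(1+o(1))mn$ and norm at most $C(m+n)$, uniformly in $\cJ$. For weights $w_j\ge0$, Lemma 1 of \cite{LM00} gives $\sum w_j\chi^2_{d,j}\ge d\sum w_j-2(xd\sum w_j^2)^{1/2}$ with probability at least $1-e^{-x}$. Take $x=3\log p$ and a union bound over the path to obtain
\[
W(e)\ge(1-o(1))dm-C\{dm(1+m/n)\log p\}^{1/2}.
\]
Since $\log p=o(n)$, the first claim follows from Lemma \ref{lem:gap}(ii). If $B^*=0$, then $e^Te\preceq E^TE$, and Chebyshev's inequality gives the second claim.
\end{proof}

Let $\Xi$ be the squared norm of the projection of $E$ onto the linear space $\mathcal V=\{\Gamma A+s\Theta:A\in\mathbb R^{n\times m},\ s\in\mathbb R\}$.

\begin{lemma}\label{lem:noise}
Fix $\gamma\ge0$, $0<a<b<1$ and $\eta>0$. W.h.p.\ every pattern satisfies
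\[
\Xi-\gamma W(E)\le\beta_0mr+\beta_1\RR+\beta_2\IF+\eta P+C_\eta P^* .
\]
\end{lemma}
\begin{proof}
Fix a small $\epsilon>0$.

\emph{Case (i): $r\le r^*/\epsilon$.} For $\Delta\in\mathcal V$, the matrix $\Pj_{\cJ^*}\Delta$ has rank at most $r+r^*$, and $(I-\Pj_{\cJ^*})\Delta$ has rank at most $r$. With $E^\circ=(\Pj_{\cJ\cup\cJ^*}-\Pj_{\cJ^*})E$, it follows that
\[
\Xi\le(r+r^*)\|\Pj_{\cJ^*}E\|_2^2+F_r(E^\circ E^{\circ T}).
\]
W.h.p.\ $r^*\|\Pj_{\cJ^*}E\|_2^2\le Cr^*(J^*+m+L)\le CP^*$. In suitable coordinates $E^\circ$ is standard Gaussian with at most $J$ rows, and adding rows only increases $F_r$. By \eqref{mgf} with $\gamma=0$ and \eqref{union}, the second term is at most $Cmr+\beta_1\RR+(\beta_2+o(1))\IF$. Every multiple of $mr$ is absorbed by $mr\le P^*/\epsilon$.

\emph{Case (ii): $r>r^*/\epsilon$.} Rotate the responses so that $\Theta$ vanishes outside its first $r^*$ columns, and split $E=[E',E'']$ accordingly. Let $G''$ and $D''$ be the parts of $G_\cJ$ and $D_\gamma$ that belong to the last $m-r^*$ responses. By Lemma \ref{lem:gap}(i),
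\begin{align*}
\Xi-\gamma W(E)&\le\|\Pj_{\cJ\cup\cJ^*}E'\|_F^2+\|\Gamma E''\|_F^2-\gamma W(E'')\\
&\le\|\Pj_{\cJ\cup\cJ^*}E'\|_F^2+F_r(G''D''G''^T)+o(P).
\end{align*}
The first two terms in the last line are independent given $X$. The first is chi-squared with at most $(J+J^*)r^*$ degrees of freedom, and $1/\beta_2<1/2$. Multiplying the Laplace transforms and applying \eqref{union} bounds their sum by
\[
C(J+J^*)r^*+\beta_0(m-r^*)r+\beta_1\RR+(\beta_2+o(1))\IF.
\]
Finally, $rr^*\le Jr^*\le\epsilon P$ and $J^*r^*\le P^*$. Choose $\epsilon$ small in terms of $\eta$.
\end{proof}

We treat the three assertions together by setting
\begin{equation}\label{cases}
(\gamma,\alpha_0)=\begin{cases}(0,\alpha_0)&\text{in Theorem \ref{th:pic}},\\(0,\kappa)&\text{in Theorem \ref{th:scv}(i)},\\(\kappa/\nu,0)&\text{in Theorem \ref{th:scv}(ii)},\end{cases}
\end{equation}
and $\phi(\theta)=(1-\theta)(1+\gamma\theta)^\nu e^{\alpha_0\theta}$. With $a,b$ as in \eqref{ab}, each hypothesis says that $\phi(b)>\phi(a)$. Indeed, for $\gamma=0$ this inequality rearranges to $1-(a+b)/2>\coth(\alpha_0/\alpha_2)/\alpha_2$, which is \eqref{coth}. It forces $b<1$, because $\phi$ is positive on $(0,1)$ and is nonpositive and decreasing on $[1,\infty)$. For $b<1$ it is equivalent to $\beta_0<\alpha_0$. Increase $b$ slightly. Since $\beta_1$ is the average of $1/\theta$ over $[a,b]$, we then have
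\[
\eta_0=\min_{i=0,1,2}(\alpha_i-\beta_i)>0.
\]

Write the criterion as $\mathrm{crit}=\Trn+\pi$. By Lemmas \ref{lem:gap} and \ref{lem:path}, w.h.p.\ every member of the list satisfies $\pi\le C(P+\ell)$ and
\[
\pi\ge\gamma W(E)+\alpha_0mr+\alpha_1\RR+\alpha_2\IF-\eta(P+\ell)-C_\eta P^*.
\]
Lemma \ref{lem:noise} then gives $\pi-\Xi\ge(\eta_0-2\eta)P-\eta\ell-C_\eta P^*$. Applied with $\gamma=0$ and $\eta=1$, it also gives $\Xi\le C_1(P+P^*)$. Since $\Gamma Y-\Theta\in\mathcal V$,
\[
\big|\mathrm{crit}-\|E\|_F^2-\ell-\pi\big|=2|\langle E,\Gamma Y-\Theta\rangle|\le2\sqrt{\ell\,\Xi}\le(1-\epsilon)\ell+(1+2\epsilon)\Xi
\]
for $0<\epsilon\le1/2$. Consequently
\[
(\epsilon-\eta)\ell+(\eta_0-2\eta-2\epsilon C_1)P-CP^*\le\mathrm{crit}-\|E\|_F^2\le C(\ell+P+P^*).
\]
Choose $\epsilon$ and then $\eta$ so that both coefficients on the left are positive. The lower bound at $\hat O$ and the upper bound at any $O\in\mathcal L$ give \eqref{valid}.

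\section{Proofs of Theorems \ref{th:pic} and \ref{th:scv}: overfitting}
We first show that the union bound loses nothing at leading order. The proof tilts by a spherical integral, as in \cite{GH20}, and hides the tilted rows among pure noise rows. Transferring a property from a planted model to a null model is a device we borrow from random constraint satisfaction \citep{AC08}.

\begin{lemma}\label{lem:tight}
Fix $\gamma\ge0$ and $0<a<b<1$. There are $y,\iota>0$ and a sequence of dimensions with $r\to\infty$, $J/r\to\infty$, $m/J\to y$ and $\log(p/J)/r\to\iota$ along which a standard Gaussian $p\times(\nu+1)m$ matrix $G$ satisfies
\[
\max_{|\cJ|=J}F_r(G[\cJ,]D_\gamma G[\cJ,]^T)\ge\beta_0mr+\beta_1\RR+\beta_2\IF-o_P(rJ).
\]
Here $G[\cJ,]$ consists of the rows indexed by $\cJ$.
\end{lemma}
\begin{proof}
Write $D=D_\gamma$. Sums over $d$ run over $1$ and $\nu$ copies of $-\gamma$. Since $\psi$ is strictly convex, there is $y>0$ for which $\zeta(\theta)=1/\theta+y\psi'(\theta)$ takes a common value $\lambda$ at $a$ and $b$. The function $\theta\zeta(\theta)=1+y\sum_d\{(1-\theta d)^{-1}-1\}$ is strictly convex. Thus $\zeta>\lambda$ on $(0,a)$ and $\zeta<\lambda$ on $(a,b)$. Put
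\begin{equation}\label{iota}
\iota=\frac12\int_a^b(\lambda-\zeta)>0,\quad\text{so that}\quad\lambda=\beta_0y+\beta_1+\beta_2\iota.
\end{equation}
The average of $\zeta$ over $[a,b]$ is $\bar\zeta=\beta_0y+\beta_1<\lambda$. Until the end of the proof, $r$ is fixed, $J\to\infty$ and $m=\lceil yJ\rceil$. Constants $C$ do not depend on $r$.

Let $\mathbb Q$ be the law on $J\times(\nu+1)m$ matrices $H$ with density
\[
\Lambda(H)=Z_b(HDH^T)\,e^{-mr\psi(b)/2}
\]
relative to the standard Gaussian law. Under $\mathbb Q$ we can write $H=\Omega\tilde H$, where $\Omega$ is Haar on $SO(J)$ and independent of $\tilde H$, and $\tilde H$ has independent rows. Its first $r$ rows, denoted $H_1$, are $\mathcal N(0,(I-bD)^{-1})$. The remaining block $H_2$ is standard Gaussian.

\emph{Step 1: under $\mathbb Q$, the $r$ largest eigenvalues of $HDH^T/J$ tend to $\lambda$.}
Put $M_2=H_2DH_2^T/J$. By \eqref{mgf} with rank one, $\lambda_{\max}(M_2)\le\bar\zeta+o_P(1)$. The same holds after deleting a column of $H_2$. By the Marchenko--Pastur theorem for real diagonal weights \citep{SB95}, the spectral distribution of $M_2$ tends to a law $\rho$ whose transform $s(z)=\int(z-x)^{-1}d\rho(x)$ satisfies $\zeta(s(z))=z$. On $(\bar\zeta,\infty)$ the function $s$ is positive and continuous, and it tends to zero at infinity. It cannot cross a point of $(a,b)$ where $\zeta\le\bar\zeta$. Hence $s(z)<b$ there, and $s(\lambda)=a$.

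Fix $z>\bar\zeta$. The Schur complement of $zI-M_2$ in $zI-\tilde HD\tilde H^T/J$ is $zI_r-H_1TH_1^T/J$, where
\[
T=D+DH_2^T(zI-M_2)^{-1}H_2D/J .
\]
W.h.p.\ $\|T\|_2$ is bounded. Let $h_l$ be column $l$ of $H_2$, and let $M_{2,-l}$ be $M_2$ without its contribution. The Sherman--Morrison formula gives $T_{ll}=d_l/(1-d_lq_l)$, where $q_l=h_l^T(zI-M_{2,-l})^{-1}h_l/J\to s(z)$ in probability. Columns with the same weight are exchangeable, so the averages of $T_{ll}$ over such columns converge too. As $H_1$ is independent of $T$, the Schur complement tends to $I_r$ times
\[
z-y\sum_d\frac d{(1-s(z)d)(1-bd)}=\frac{b(z-\lambda)}{b-s(z)}.
\]
By additivity of inertia, w.h.p.\ exactly $r$ eigenvalues exceed $z$ if $z<\lambda$, and none does if $z>\lambda$. This proves the claim.

\emph{Step 2: $\EE_{\mathbb Q}\log\Lambda\le rJ\iota+o(J)$.}
For $z>\lambda$, the matrix $A=JzI-HDH^T$ is positive definite w.h.p. Let $\mathcal B=\{x\in\mathbb R^{J\times r}:\|x\|_2\le1\}$. If $U$ is the polar factor of $x\in\mathcal B$, then $\tr(x^TAx)\le\tr(U^TAU)$. Therefore
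\[
(2\pi/b)^{rJ/2}(\det A)^{-r/2}=\int e^{-b\tr(x^TAx)/2}dx\ge\mathrm{vol}(\mathcal B)\,e^{-brJz/2}Z_b(HDH^T).
\]
A matrix with i.i.d.\ $\mathcal N(0,(1-\epsilon)/J)$ entries lies in $\mathcal B$ w.h.p., and its density at the observed point is $\{2\pi e(1-\epsilon)/J\}^{-rJ/2}e^{o_P(J)}$. Letting $\epsilon\to0$ shows that $\mathrm{vol}(\mathcal B)\ge(2\pi e/J)^{rJ/2}e^{-o(J)}$. By interlacing, $HDH^T/J$ also has limiting spectral distribution $\rho$, and its norm is bounded w.h.p. Hence
\[
\frac2{rJ}\log Z_b\le bz-\log b-1-\int\log(z-x)\,d\rho(x)+o_P(1).
\]
The integral equals $zs(z)-1-\log s(z)-y\psi(s(z))$, because both expressions have derivative $s(z)$ and equal $\log z+o(1)$ at infinity. Letting $z\downarrow\lambda$ gives $\log\Lambda\le rJ\iota+o_P(J)$. The bound $|\log\Lambda|\le Cr(J+\|H\|_2^2)$ allows us to take expectations.

\emph{Step 3: subsets of rows.}
For $\cI\subset\{1,\dots,J\}$, let $\Lambda_\cI$ be the marginal density of the rows in $\cI$, again relative to the Gaussian law. The rows are exchangeable under $\mathbb Q$. By the chain rule and convexity of relative entropy, $\EE_{\mathbb Q}\log\Lambda_\cI$ has nondecreasing increments in $|\cI|$. Step 2 therefore gives $\EE_{\mathbb Q}\log\Lambda_\cI\le|\cI|r\iota+o(J)$.

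The density $\Lambda_\cI$ is an average over $U$ of Gaussian likelihood ratios. In each of them the columns are independent, with covariances $I+\{(1-bd_l)^{-1}-1\}U[\cI,]U[\cI,]^T$. The inverses of these covariances are bounded, and they differ from $I$ only on a common subspace of dimension at most $r$. Hence
\[
\|\nabla\log\Lambda_\cI\|_F\le C\sqrt r\,\|H\|_2,\qquad|\log\Lambda_\cI|\le Cr(J+\|H\|_2^2).
\]
Replace $\tilde H$ by its Euclidean projection onto the convex set $\{\|\cdot\|_2\le C\sqrt J\}$. For large $C$ this alters $\tilde H$ with probability at most $e^{-J}$, and it changes the expectations in this step by $o(1)$. After the replacement, $\log\Lambda_\cI$ is $C\sqrt{rJ}$-Lipschitz in $\tilde H$ and $C\sqrt rJ$-Lipschitz in $\Omega$. A $1$-Lipschitz function on $SO(J)$ is sub-Gaussian with variance proxy $C/J$ \citep[Chapter 5]{Mec19}. Together with Gaussian concentration, this makes $\log\Lambda_\cI$ sub-Gaussian with variance proxy $CrJ$. There are $2^J$ sets $\cI$, so for large $J$,
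\begin{equation}\label{maxI}
\EE_{\mathbb Q}\max_\cI\{\log\Lambda_\cI-|\cI|r\iota\}\le C\sqrt r\,J.
\end{equation}

\emph{Step 4: planting.}
Let $N=\lceil e^{r\iota}\rceil$ and $p=JN$, and divide the $p$ rows into $J$ groups of size $N$. Choose one row uniformly from each group to form $\cJ_0$. Fill these rows with $H\sim\mathbb Q$ and the others with independent standard Gaussian entries. Call the result $G^1$. Its density relative to the standard Gaussian law is the average of $\Lambda(G^1[\cJ,])$ over all choices $\cJ$ of one row per group. Integrating out the unplanted rows turns $\Lambda(G^1[\cJ,])$ into $\Lambda_\cI(H)$, where $\cI$ is the set of groups in which $\cJ$ and $\cJ_0$ agree. As in the soft-covering argument of \cite{HK13}, Jensen's inequality bounds the relative entropy of $G^1$ by
\[
\EE_{\mathbb Q}\log\sum_\cI N^{-|\cI|}\Lambda_\cI\le J\log2+C\sqrt r\,J,
\]
where we used \eqref{maxI}.

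By the transport inequality of \cite{Tal96}, $G^1$ can be coupled with a standard Gaussian $G$ so that $\EE\|G-G^1\|_F^2$ is at most twice this relative entropy. Hence $\|G-G^1\|_F^2\le r^{2/3}J$ with probability at least $1-Cr^{-1/6}$. On this event and on $\{\|H\|_2\le C\sqrt J\}$,
\begin{multline*}
|F_r(G[\cJ_0,]DG[\cJ_0,]^T)-F_r(HDH^T)|\\
\le\|D\|_2\big(2\sqrt r\,\|H\|_2\|G-G^1\|_F+\|G-G^1\|_F^2\big)\le Cr^{5/6}J.
\end{multline*}
By Step 1, for all large $J$ the maximum in the lemma is at least $rJ(\lambda-Cr^{-1/6})$ with probability at least $1-Cr^{-1/6}$. For each $r$ choose such a $J\ge r^2$, and let $r\to\infty$. Then $mr\sim yrJ$, $\RR\sim rJ$ and $\IF\sim\iota rJ$, and \eqref{iota} completes the proof.
\end{proof}

Use the conventions \eqref{cases}, and suppose that $\phi(b)<\phi(a)$ for $a,b$ in \eqref{ab}. There are $0<a'<b'<1$ with
\[
a'\le a,\qquad b'<b,\qquad b'-a'<b-a,\qquad\phi(b')<\phi(a').
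\]
If $a<1$, take $a'=a$ and $b'$ slightly below $b\wedge1$. If $a\ge1$, take both points close to $1$. The constants \eqref{beta} for $(a',b')$ then satisfy $\beta_i>\alpha_i$ for $i=0,1,2$.

Take the dimensions from Lemma \ref{lem:tight} for $(a',b')$, and set $\bar J=J$, $\Sigma=I$ and $B^*=0$. For fixed $(p,m,J,r)$, let $n\to\infty$. Then $K^\tau X^T\Pi_\omega X/n\to I$, and the matrices $(K^\tau/n)^{1/2}X^T\Pi_\omega E$ converge jointly to independent standard Gaussian matrices. The formulas in the proof of Lemma \ref{lem:gap} show that, jointly in law and uniformly over patterns,
\[
\|E\|_F^2-\Trn\to\|O^TG_0\|_F^2,\qquad\Gap\to\frac\kappa\nu\sum_{i=1}^\nu\|O^TG_i\|_F^2,\qquad\hat\sigma^2\to1,
\]
where the $G_i$ are now $p\times m$. We can therefore let $n$ grow fast enough along the sequence that \eqref{regime} holds and Lemma \ref{lem:tight} transfers to the regression.

Among patterns with $r$ columns and at most $J$ nonzero rows, take the minimizer of $\Trn$ if $\gamma=0$, and the minimizer of $\CV$ otherwise. This pattern belongs to the list in question. For Theorem \ref{th:scv}(i), Lemma \ref{lem:path} bounds its gap by $(\kappa+o_P(1))mr$. In all three cases its criterion is therefore at most
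\[
\|E\|_F^2-(\beta_0-\alpha_0)mr-(\beta_1-\alpha_1)\RR-(\beta_2-\alpha_2)\IF+o_P(rJ),
\]
which is below $\|E\|_F^2-c\,rJ$ w.h.p., for some $c>0$. Each criterion is at least $\Trn$, so
\[
\|X\hat B_{\hat O}\|_F^2=\|E\|_F^2-\Trn(\hat O)\ge c\,rJ .
\]
Since $P_o(1,1)=m+\log(ep)=O(J)$ and $r\to\infty$, the criterion overfits.

\section{Proof of Corollary \ref{cor}}
Condition \eqref{fullcond} says that $b<1$ and
\[
\mathcal H=\int_a^b\Big\{h(\theta)-\frac1{1-\theta}\Big\}d\theta>0,\qquad h(\theta)=\frac1{1/\kappa+\theta/\nu}.
\]
Condition \eqref{pathcond} is the case $\nu=\infty$. The integrand is decreasing and vanishes at $\theta_0=(1-1/\kappa)/(1+1/\nu)$.

(i) The path regions increase strictly with $\kappa$, and $\kappa$ decreases to $2$ as $K$ grows. For arbitrary lists put $\epsilon=1/(K-1)$, so that $\kappa=2+\epsilon$, $\nu=1/\epsilon$ and $\theta_0=1/\kappa$. The value $\epsilon=0$ gives the path region with $\kappa=2$. It thus suffices to show that $\mathcal H(\epsilon_1)\ge0$ implies $\mathcal H(\epsilon_2)>0$ whenever $0\le\epsilon_2<\epsilon_1$.

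This is immediate if $b\le1/(2+\epsilon_2)$. Otherwise $b>1/\kappa$ for all $\epsilon\in[\epsilon_2,\epsilon_1]$, and
\[
-\mathcal H'(\epsilon)=\int_a^bh(\theta)^2(\theta-\kappa^{-2})\,d\theta.
\]
The right side is positive if $a\ge\kappa^{-2}$. If $a<\kappa^{-2}$, it is at least
\[
\int_0^{1/\kappa}h(\theta)^2(\theta-\kappa^{-2})\,d\theta=\frac1{\epsilon^2}\Big\{\log(1+\epsilon)-\frac{2\epsilon}{2+\epsilon}\Big\}>0 .
\]

(ii) Let $N=\tau K\ge8$ be the number of fits. For $K\ge3$ and $\theta<1$, the value of $1/h(\theta)$ exceeds its two-fold value $1/3+2\theta/N$ by
\[
(K-2)\Big\{\frac1{3(2K-1)}-\frac\theta{N(K-1)}\Big\}>0.
\]

(iii) The integrand of $\mathcal H$ is a concave function of $1/\theta$, and the average of $1/\theta$ over $[a,b]$ is $\alpha_1$. By Jensen's inequality, $\mathcal H>0$ implies $\alpha_1>1/\theta_0=\underline\alpha_1$. Short intervals just to the left of $\theta_0$ approach this value. Also, $\mathcal H>0$ implies $b<\theta_1$, and hence $\alpha_2>2/\theta_1$. This value is approached by taking $b$ close to $\theta_1$ and then $a$ close to zero.

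If $\alpha_2>\underline\alpha_2$, such an interval has $\beta_0<\alpha_0$ and $\beta_2<\alpha_2$. For ranks $o(\log(p/\bar J))$ we have $\RR=o(\IF)$. The argument at the end of Appendix \ref{app:valid} then applies without any condition on $\beta_1$.

\begin{thebibliography}{99}
\small
\bibitem[Achlioptas and Coja-Oghlan(2008)]{AC08} Achlioptas, D. and Coja-Oghlan, A. (2008). Algorithmic barriers from phase transitions. In \emph{Proc. 49th IEEE FOCS}, 793--802.
\bibitem[Arlot and Lerasle(2016)]{AL16} Arlot, S. and Lerasle, M. (2016). Choice of $V$ for $V$-fold cross-validation in least-squares density estimation. \emph{J. Mach. Learn. Res.}, 17:1--50.
\bibitem[Birg\'e and Massart(2007)]{BM07} Birg\'e, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. \emph{Probab. Theory Related Fields}, 138:33--73.
\bibitem[Bunea et~al.(2011)]{BSW11} Bunea, F., She, Y. and Wegkamp, M. (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. \emph{Ann. Statist.}, 39:1282--1309.
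\bibitem[Bunea et~al.(2012)]{BSW12} Bunea, F., She, Y. and Wegkamp, M. (2012). Joint variable and rank selection for parsimonious estimation of high-dimensional matrices. \emph{Ann. Statist.}, 40:2359--2388.
\bibitem[Burman(1989)]{Bur89} Burman, P. (1989). A comparative study of ordinary cross-validation, $v$-fold cross-validation and the repeated learning-testing methods. \emph{Biometrika}, 76:503--514.
\bibitem[Davidson and Szarek(2001)]{DS01} Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 317--366.
\bibitem[Emrah et~al.(2020)]{EJS20} Emrah, E., Janjigian, C. and Sepp\"al\"ainen, T. (2020). Right-tail moderate deviations in the exponential last-passage percolation. arXiv:2004.04285.
\bibitem[Esary et~al.(1967)]{EPW67} Esary, J., Proschan, F. and Walkup, D. (1967). Association of random variables, with applications. \emph{Ann. Math. Statist.}, 38:1466--1474.
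\bibitem[Feng and Yu(2019)]{FY19} Feng, Y. and Yu, Y. (2019). The restricted consistency property of leave-$n_v$-out cross-validation for high-dimensional variable selection. \emph{Statist. Sinica}, 29:1607--1630.
\bibitem[Forrester and Rains(2005)]{FR05} Forrester, P. and Rains, E. (2005). Interpretations of some parameter dependent generalizations of classical matrix ensembles. \emph{Probab. Theory Related Fields}, 131:1--61.
\bibitem[Giraud(2011)]{Gir11} Giraud, C. (2011). Low rank multivariate regression. \emph{Electron. J. Stat.}, 5:775--799.
\bibitem[Guionnet and Husson(2020)]{GH20} Guionnet, A. and Husson, J. (2020). Large deviations for the largest eigenvalue of Rademacher matrices. \emph{Ann. Probab.}, 48:1436--1465.
\bibitem[Hou and Kramer(2013)]{HK13} Hou, J. and Kramer, G. (2013). Informational divergence approximations to product distributions. In \emph{Proc. 13th Canadian Workshop on Information Theory}.
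\bibitem[Husson and McKenna(2024)]{HM24} Husson, J. and McKenna, B. (2024). Large deviations for the largest eigenvalue of generalized sample covariance matrices. \emph{Electron. J. Probab.}, 29.
\bibitem[Karlin and Rinott(1980)]{KR80} Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. \emph{J. Multivariate Anal.}, 10:467--498.
\bibitem[Laurent and Massart(2000)]{LM00} Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28:1302--1338.
\bibitem[Maillard(2021)]{Mai21} Maillard, A. (2021). Large deviations of extreme eigenvalues of generalized sample covariance matrices. \emph{Europhys. Lett.}, 133:20005.
\bibitem[Meckes(2019)]{Mec19} Meckes, E. (2019). \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press.
\bibitem[Muirhead(1982)]{Mui82} Muirhead, R. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.
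\bibitem[Rains(2000)]{Rai00} Rains, E. (2000). A mean identity for longest increasing subsequence problems. arXiv:math/0004082.
\bibitem[She(2017)]{She17} She, Y. (2017). Selective factor extraction in high dimensions. \emph{Biometrika}, 104:97--110.
\bibitem[She and Tran(2019)]{ST19} She, Y. and Tran, H. (2019). On cross-validation for sparse reduced rank regression. \emph{J. R. Stat. Soc. B}, 81:145--161. arXiv:1812.11555.
\bibitem[Silverstein and Bai(1995)]{SB95} Silverstein, J. and Bai, Z. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. \emph{J. Multivariate Anal.}, 54:175--192.
\bibitem[Talagrand(1996)]{Tal96} Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6:587--600.
\bibitem[Zhang(1993)]{Zha93} Zhang, P. (1993). Model selection via multifold cross validation. \emph{Ann. Statist.}, 21:299--313.
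\end{thebibliography}
\end{document}
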